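# A Short Proof of the Parallel Blocking Flow Bound for Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Tarjan proved that an $m$-processor EREW PRAM can find a blocking flow in an acyclic network with $n$ vertices and $m \ge n-1$ arcs in $O(n\log n)$ time and $O(nm)$ space. We give a simpler proof that uses no flow atoms, persistent data structures, or sorting. Vertices push their excess forward until they are blocked, and then return it in last-in, first-out order. Comparing the flow into each vertex with its final value shows that $4n$ parallel pulses suffice. Each pulse consists of prefix sums on fixed lists and at most one binary search per vertex.

## 1 Terminology

Throughout, $G=(V,E)$ is an acyclic directed graph with $n$ vertices and $m$ arcs, a *source* $s$, a *sink* $t$, and a real *capacity* $u(a)\ge 0$ on each arc $a$. As in [3], arcs are ordered pairs of vertices and $m\ge n-1$. In particular, $\log m=O(\log n)$. Vertices other than $s$ and $t$ are *inner*. An arc that enters $s$ or leaves $t$ lies on no path from $s$ to $t$, so we give such arcs zero flow and discard them. Each vertex has an *in-list* and an *out-list*, holding its entering and leaving arcs in a fixed order.

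For a function $f$ on the arcs, $\mathrm{in}(f,v)$ and $\mathrm{out}(f,v)$ denote the sums of $f$ over the two lists of $v$. The *excess* of $v$ is $\mathrm{in}(f,v)-\mathrm{out}(f,v)$. A function $f$ with $0\le f\le u$ is a *preflow* if all inner vertices have nonnegative excess, and a *flow* if they all have zero excess. The *residual capacity* of an arc $a$ is $u(a)-f(a)$, and $a$ is *saturated* if this is zero. We call $f$ *blocking* if it saturates some arc on each path from $s$ to $t$.

To *pour* an amount $y\ge0$ into a list with nonnegative bounds $c_1,\dots,c_d$ is to fill the positions in order, so that position $i$ receives the *share*

$$\min\{c_i,\ \max\{0,\ y-(c_1+\dots+c_{i-1})\}\}.$$

The shares add up to $\min\{y,\ c_1+\dots+c_d\}$.

Time bounds refer to the exclusive-read, exclusive-write parallel random-access machine (EREW PRAM). Amounts of flow are only added, subtracted, and compared, at unit cost.

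## 2 Perspective

Blocking flows are the main subroutine in Dinic's maximum flow algorithm [2]. The networks that arise there are *layered*: every arc leads from one layer of vertices to the next. For such networks, Shiloach and Vishkin [8] obtained an $O(n\log n)$-time parallel algorithm, building on Karzanov's preflow method [6] (see also [9]). The minimum-cost circulation algorithm of Goldberg and Tarjan [4] needs blocking flows in acyclic networks that may not be layered.

Goldberg and Tarjan [3] reported that the analysis in [8] fails on these networks, and they introduced a different method. It divides the excess into *atoms*, each of which performs its own depth-first search. Their bound on the number of parallel steps follows quickly, but the atoms require considerable machinery. They must be split, counted, assigned to processors, and regrouped as they move, and each carries its path in a persistent stack. The parallel implementation is outlined in [3] and invokes fast parallel sorting [1].

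Vishkin [10] later reduced the number of processors for acyclic networks to $n$. For a recent account of parallel flow algorithms with real capacities, see Karczmarz and Pilarski [5].

We prove the theorem of [3] without following any piece of flow through the network. Apart from details of timing and representation, our algorithm is that of Shiloach and Vishkin, and its rule for returning flow goes back to Karzanov. The contribution is the analysis in Section 3, which makes no use of layers. Section 4 gives a complete implementation in which each processor stays with one arc throughout. We do not reprove Vishkin's processor bound. We have also not been able to consult the text of [10], so our detailed comparison is with [3].

## 3 The Last-In, First-Out Method

The algorithm proceeds in *pulses*. We write $f_k$ for the function on the arcs after pulse $k$, with $f_0=0$. Every vertex starts out *unblocked*. It may become *blocked*, and it then stays blocked. The sink is never blocked.

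We picture the flow entering a vertex $w$ as a *pile*. When the flow on an arc $(v,w)$ rises by $\delta$, a slab of thickness $\delta$ labeled $(v,w)$ goes on top of the pile of $w$. Slabs arriving in the same pulse are placed in in-list order. To *cancel* $y$ units is to remove the top $y$ units of the pile, cutting a slab if necessary, and to lower the arc flows accordingly. Thus the flow on an arc is always the total thickness of its slabs.

Pulse 1 saturates the arcs leaving $s$ and blocks $s$. Pulses $2,\dots,4n$ follow Figure 1, and the output is $f_{4n}$.

```
procedure Pulse;
for each inner vertex v, in parallel, do begin
    y ← excess of v;
    if v is unblocked then begin
        [push]
        pour y into the arcs from v to unblocked vertices,
            with their residual capacities as bounds;
        add each share to the flow on its arc;
        if the shares total less than y then
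            block v at the end of this pulse;
    end
    else
        [return]
        cancel y units from the pile of v;
end.
```

Figure 1: One pulse. Excesses, residual capacities, and vertex states are those at the start of the pulse.

Within a pulse, only one end of an arc can change its flow. If the head is unblocked, the tail may raise the flow. If the head is blocked, the head may lower it. The parallel actions therefore do not conflict. We first check the usual invariant.

**Lemma 3.1** For every $k\ge1$, $f_k$ is a blocking preflow.

*Proof:* Clearly $f_1$ is a preflow. In a later pulse, a vertex pushes or returns at most its starting excess, and the actions of other vertices can only add to its excess. Pushes respect the capacities, and returns remove only flow that is present. By induction, each $f_k$ is a preflow.

When a vertex becomes blocked, all its arcs to unblocked vertices are saturated. Each stays saturated as long as its head is unblocked. Since $s$ is blocked and $t$ is not, every path from $s$ to $t$ contains an arc from a blocked vertex to an unblocked one, and this arc is saturated. ∎

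It remains to show that $f_{4n}$ is a flow. For the analysis, let the pulses continue forever. The flow on an arc is bounded, is nondecreasing until its head becomes blocked, and is nonincreasing afterward. Hence the limit

$$f^*=\lim_{k\to\infty}f_k$$

exists. Define the *sign* of a vertex $w$ after pulse $k$ to be the sign of

$$\mathrm{in}(f_k,w)-\mathrm{in}(f^*,w).$$

The flow into $w$ first rises and then, if $w$ becomes blocked, falls toward its limit. So the sign of $w$ runs through $-,\,0,\,+,\,0$ in this order, possibly omitting some terms. In particular, *it changes at most three times*.

The next lemma is the only place where the analysis uses the order of cancellation.

**Lemma 3.2** If $w$ is not positive after pulse $k$, then $f_k\le f^*$ on every arc entering $w$.

*Proof:* The pile of $w$ first grows and then shrinks, always at the top. Of the piles at any two times, one is therefore a bottom portion of the other. So for each $j$, either $f_k\le f_j$ on all arcs entering $w$, or $f_k\ge f_j$ on all of them. One of these alternatives holds for infinitely many $j$, and hence holds with $f^*$ in place of $f_j$. The first is the assertion of the lemma. The second, together with $\mathrm{in}(f_k,w)\le \mathrm{in}(f^*,w)$, forces equality on every arc entering $w$. ∎

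Call a pulse $k\ge2$ *quiet* if it blocks no vertex and changes no sign. Our main lemma says that a quiet pulse occurs only when the computation is over. The reason is that in such a pulse every positive vertex would have a positive successor, and, once positive vertices are excluded, every negative vertex would have a negative predecessor.

**Lemma 3.3** If pulse $k$ is quiet, then $f_k$ is a flow.

*Proof:* First consider any pulse $k\ge2$ that blocks no vertex. Put $g=\min(f_{k-1},f_k)$ and $h=\max(f_{k-1},f_k)$, arc by arc. In this pulse an inner vertex $v$ returns the amount $\mathrm{in}(f_{k-1},v)-\mathrm{in}(g,v)$ and pushes the amount $\mathrm{out}(h,v)-\mathrm{out}(f_{k-1},v)$. Since $v$ is not newly blocked, these amounts add up to its entire excess $\mathrm{in}(f_{k-1},v)-\mathrm{out}(f_{k-1},v)$. That is,

$$\mathrm{in}(g,v)=\mathrm{out}(h,v)\qquad\text{for every inner vertex } v. \tag{1}$$

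Only finitely many pulses block a vertex. Letting $k\to\infty$ in (1) therefore shows that $f^*$ is a flow.

Now let pulse $k$ be quiet. On the in-list of any vertex $w$, the functions $g$ and $h$ are $f_{k-1}$ and $f_k$ in some order. Thus the sign of $w$ can be read from either $\mathrm{in}(g,w)$ or $\mathrm{in}(h,w)$. Fix a topological order of the vertices.

Suppose some vertex is positive, and let $v$ be the last one. It is inner, because no arc enters $s$ and the flow into $t$ never falls. No successor of $v$ is positive, so Lemma 3.2, applied to $k-1$ and $k$, gives $h\le f^*$ on the arcs leaving $v$. By (1),

$$\mathrm{in}(g,v)=\mathrm{out}(h,v)\le \mathrm{out}(f^*,v)=\mathrm{in}(f^*,v),$$

which contradicts the positivity of $v$. Hence no vertex is positive, and Lemma 3.2 gives $h\le f^*$ on all arcs.

Suppose some vertex is negative, and let $w$ be the first one. Then $h(v,w)<f^*(v,w)$ for some arc $(v,w)$. Its tail $v$ is inner, because no arc leaves $t$ and the flow on an arc leaving $s$ never rises after pulse 1. By (1) and $h\le f^*$,

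$$\mathrm{in}(g,v)=\mathrm{out}(h,v)< \mathrm{out}(f^*,v)=\mathrm{in}(f^*,v).$$

So $v$ is negative, which contradicts the choice of $w$.

All signs are therefore zero. Since $f_k\le h\le f^*$, it follows that $f_k=f^*$, which is a flow. ∎

**Corollary 3.4** The output $f_{4n}$ is a blocking flow.

*Proof:* Each vertex becomes blocked at most once and changes sign at most three times, and $s$ does neither after pulse 1. Hence at most $4(n-1)$ of the $4n-1$ pulses $2,\dots,4n$ fail to be quiet. By Lemma 3.3, $f_k$ is a flow for some $k$ with $2\le k\le4n$. No inner vertex then has excess, so later pulses change nothing. The flow is blocking by Lemma 3.1. ∎

## 4 A Parallel Implementation

Assign one processor to each arc. Since $n\le m+1$, these processors can also serve the vertices, at most two apiece. Store each in-list and each out-list in consecutive memory locations.

The only parallel primitive we need is the prefix sum (see [7]), and its elementary doubling form suffices. In round $r=0,1,\dots$, position $i$ of a list adds to its value the value at position $i-2^r$, if that position exists. This takes $O(\log n)$ time without concurrent access. It lets us total a list, broadcast a value along it, or pour an amount into it. The in-lists are disjoint, so they can all be processed at once, and the same holds for the out-lists.

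If the input is an unordered array of arcs, we build the $2n$ lists one at a time. For each list, we broadcast the name of its vertex to all arcs and number the matching arcs by a prefix sum. This takes $O(n\log n)$ time in total.

The piles need not be stored. Instead, each arc $a$ keeps an array of its values $f_j(a)$, and each vertex $v$ keeps an array of the values $\mathrm{in}(f_j,v)$. A blocked vertex also remembers the pulse $b(v)$ that blocked it. Pulse 1 is immediate, and each pulse $k\ge2$ has three steps.

*Step 1 (measure).* Compute and record $\mathrm{in}(f_{k-1},v)$ and $\mathrm{out}(f_{k-1},v)$ for every vertex $v$. Broadcast the state of $v$ along its in-list, so that each arc knows whether its head is blocked. Initialize $f_k$ to $f_{k-1}$.

*Step 2 (push).* Each unblocked inner vertex pours its excess into its out-list and adds the shares to $f_k$. The bound of an arc is zero if its head is blocked, and its residual capacity otherwise. If the excess exceeds the sum of the bounds, the vertex becomes blocked after Step 3.

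*Step 3 (return).* Each blocked inner vertex $v$ must retain exactly the bottom $z=\mathrm{out}(f_{k-1},v)$ units of its pile. The values $\mathrm{in}(f_j,v)$ for $0\le j\le b(v)$ are nondecreasing, starting at zero and ending at a value at least $z$. By binary search, find the least $j\in\{1,\dots,b(v)\}$ with $\mathrm{in}(f_j,v)\ge z$. The bottom $z$ units consist of everything that arrived before pulse $j$, together with an initial portion of what arrived in pulse $j$. Accordingly, broadcast $j$ along the in-list of $v$, and pour $z-\mathrm{in}(f_{j-1},v)$ into that list with bounds $f_j(a)-f_{j-1}(a)$. Set $f_k(a)$ to $f_{j-1}(a)$ plus the share of $a$.

Each array of past values is accessed only by its own processor, and all other communication runs along the lists. A pulse thus takes $O(\log n)$ time with exclusive reads and writes. The arrays hold at most $(4n+1)(m+n)=O(nm)$ numbers. Together with Corollary 3.4, this proves the theorem of Goldberg and Tarjan.

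**Theorem 4.1** In an acyclic network with $n$ vertices, $m\ge n-1$ arcs, and nonnegative real capacities, a blocking flow can be found deterministically in $O(n\log n)$ time and $O(nm)$ space on an $m$-processor EREW PRAM.

## 5 Concluding Remarks

Theorem 4.1 has the same hypotheses and bounds as the result of [3]. The algorithm can therefore replace the atomic method in the application given there, which uses the reduction of [4] to find a minimum-cost circulation in $O(n^2(\log n)\log(nC))$ time when the costs are integers of absolute value at most $C$. Our analysis assumes synchronous pulses, and we have not treated the asynchronous distributed version also discussed in [3].

The limit $f^*$, the signs, and the topological order appear only in the proof. The algorithm keeps its history for the sole purpose of securing Lemma 3.2. It would be interesting to find an equally simple rule for returning flow that gives $O(n)$ pulses with only $O(m)$ space.
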